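\documentclass[11pt]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\Gen}{\mathit{Gen}}
\newcommand{\Find}{\mathit{Find}}
\newcommand{\Chk}{\mathit{Check}}
\newcommand{\F}{\mathbb{F}_2}
\begin{document}
\title{Lower Bounds for Min-Max Problems\\with Applications to
Non-Uniform Satisfiability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Andersson showed that a min-max problem on $n$ comparables takes at most
$O(\log^* n)$ times as long as its ordered version. We ask whether this can be
improved by algorithms that may inspect the instance, or even the code that solves
the ordered version. We give a problem on which both of his bounds are
unconditionally optimal for randomized comparison algorithms; its instances are
longer than the ordered running time by a logarithmic factor. For shorter
instances, we show that an improvement would beat exhaustive search. There is a
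promise problem, with instances of size $O(n)$ and a linear-time ordered version,
for which time $O(n(\log^* n)^\alpha)$ with $\alpha<1$ would give non-uniform
$2^{(\alpha+\varepsilon)k}s^{O(1)}$-time algorithms for the satisfiability of
circuits with $k$ inputs and $s$ gates.
\end{abstract}

\section{Min-Max Problems}

An instance of a \emph{min-max problem} \cite{And} consists of a discrete
\emph{structure} $A$ and $n$ \emph{comparables}, which can be accessed only by
comparing two of them. For each fixed $A$, the answer is a function of the
comparables that is computable by a circuit of min and max gates, and it is reported
as an index. In the \emph{ordered version}, the input also includes a permutation
that sorts the comparables. Let
\[
L=L(\xi,n)=1+\log^*\xi-\log^*(\xi/n).
\]
Andersson \cite{And} proved that if the ordered version takes time $\xi\ge n$, then
the problem itself can be solved in $O(\xi\log^* n)$ time with $O(n)$ comparisons,
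and also in $O(\xi L)$ time.

We ask whether these bounds can be improved. Counting comparisons cannot decide this,
since $O(n)$ of them always suffice. Nor is it enough to treat the ordered solver as
an oracle, since a better algorithm might exploit the structure or the solver's code.
Our lower bounds allow both.

We use a random access machine with words of logarithmic length and unit-cost
comparisons.\footnote{Words have $3\lceil\log t\rceil$ bits, where $t$ bounds the
cost and the input length. Any other constant reduces to this one with constant
overhead, by multi-word arithmetic and a constant-depth trie for the addresses.
Logarithms are binary.} A \emph{program} may include data and may depend on the size
parameters. Its \emph{cost} is the larger of its length in words and its worst-case
running time. Randomized programs may err with probability $1/3$. The first result
needs no hypothesis.

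\begin{theorem}\label{thm:table}
There is a min-max problem, with no promise on its structures beyond their format,
for which the following holds. A structure with parameters $n\le\xi$ has
$O(\xi\log n)$ words, and the ordered version can be solved deterministically in
$O(\xi)$ time. Moreover:
\begin{enumerate}
\item[(a)] If $c\ge1$ is an integer and $\log^*n-\log^*c$ exceeds a sufficiently
large constant, then every randomized algorithm with at most $cn$ comparisons needs
$\Omega(\xi(\log^*n-\log^*c))$ time.
\item[(b)] If $L$ exceeds a sufficiently large constant, then every randomized
algorithm needs $\Omega(\xi L)$ time.
\end{enumerate}
\end{theorem}

So both of Andersson's theorems are optimal in their own model. The proof counts
memory reads, and it needs structures that are too long to read in $O(\xi)$ time. In
the usual applications the structure has only $O(\xi)$ words. An algorithm can then
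read all of it, and any lower bound must come from the difficulty of computing.

For this case we consider the \emph{generic} min-max problem $\Gen(n,\xi)$, where
$n\le\xi$. Its structure is a deterministic program of cost at most $\xi$, padded to
$\xi$ words. The program is promised to evaluate some min-max function of $n$
variables when given the sorting permutation, and the task is to evaluate that
function. The ordered version is solved in $O(\xi)$ time by running the program, so
both of Andersson's bounds apply.

Let $\mathrm{SAT}(k,s)$ be the satisfiability problem for Boolean circuits with $k$
inputs and $s\ge k$ binary gates. The \emph{non-uniform Circuit-SETH} is the
hypothesis that for no $\varepsilon>0$ does $\mathrm{SAT}(k,s)$ have deterministic
programs of cost $2^{(1-\varepsilon)k}s^{O(1)}$.

\begin{theorem}\label{thm:seth}
Assume the non-uniform Circuit-SETH. Then no randomized algorithm solves the promise
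problem $\Gen(n,\xi)$, for all $n\le\xi$,
\begin{enumerate}
\item[(a)] in $O(\xi\,g(n))$ time with $O(n)$ comparisons, where $g(n)=o(\log^*n)$,
or
\item[(b)] in $O(\xi\,g(L))$ time, where $g(L)=o(L)$.
\end{enumerate}
\end{theorem}

The instances used for Theorem~\ref{thm:seth} may have $\xi$ much larger than $n$.
When the instance size and the ordered running time are both linear in $n$, the
exponent of $\log^*n$ becomes the exponent of satisfiability.

\begin{theorem}\label{thm:linear}
There is a constant $a_1$ with the following property. Suppose that a randomized
algorithm solves the promise problem $\Gen(n,a_1n)$ in $O(n\,g(n))$ time.
\begin{enumerate}
\item[(a)] If $g(n)=(\log^*n)^\alpha$ with $0\le\alpha<1$, then for every
$\varepsilon>0$, $\mathrm{SAT}(k,s)$ has deterministic non-uniform programs of cost
$2^{(\alpha+\varepsilon)k}s^{O(1)}$.
\item[(b)] If $g(n)=o(\log^*n)$, then for large $s$ it has such programs of cost
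$2^{k-k/\log\log^*s}\,s^{O(1)}$.
\end{enumerate}
\end{theorem}

In particular, a general linear-time method would make circuit satisfiability
non-uniformly subexponential in the number of inputs. The common construction is
presented in Section~\ref{sec:con}, and the theorems are derived in
Section~\ref{sec:app}.

The upper bounds go back to Gabow and Tarjan \cite{GT} and Punnen \cite{Pun}. Later
work has concerned particular problems. Chechik et al.\ \cite{CKTZZ} gave a slightly
faster randomized algorithm for directed bottleneck paths and trees. Gorbachev
\cite{Gor} refuted their linear-time algorithm for deterministic graphical games and
lists linear time as open for both paths and games. Our theorems concern general
methods and give no lower bound for those particular problems. We know of no earlier
lower bound for general methods that may read the structure.

The Exponential Time Hypothesis for 3-SAT was reported false in 2026, but the
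exhaustive-search hypothesis remains open even for CNF formulas of unbounded width
\cite{MIT}. Non-uniformity beats exhaustive search for compression problems
\cite{HIW}; we know of no such result for general circuits. Abboud et al.\
\cite{AHWW} showed that shaving polylogarithmic factors from sequence problems would
speed up satisfiability. Here the shaved factor is only $\log^*n$, and it is
compounded by recursion, in the spirit of the amplification lemma of Paturi and
Pudl\'ak \cite{PP}. We also borrow slice functions \cite{Ber}, coset coding
\cite{OW}, pointer functions \cite{GPW}, and two ideas from the theory of bounded
queries: using solved instances as advice \cite{ABG}, and pruning a self-reduction by
excluding candidates \cite{Ogi}.

\section{Constructions}\label{sec:con}

We build a min-max function from $r$ search puzzles. The sorted order spells out
their solutions, so the ordered solver checks them quickly and searches at most once.
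With few comparisons, however, a solution can be read only by someone who already
knows roughly where it is written. In addition, each puzzle has $r$ variants, and the
relevant one is disclosed only after the earlier puzzles have been dealt with. A fast
algorithm must spend little time on some puzzle. By rewinding it, we can afford to
try all $r$ variants of that puzzle.

We use freely that a program can be interpreted and clocked with constant overhead,
and that its last $t$ steps can be undone in $O(t)$ time by keeping a log. All
constants hidden in this section are absolute. Comparables are assumed distinct; in
the ordered version, the permutation breaks ties.

Fix integers $r=2^\rho\ge4$ and $c\ge1$. For $1\le i\le r$ define
\[
N_1=1,\qquad d_i=192cr^2N_i,\qquad b_i=2^{d_i},\qquad N_{i+1}=N_ib_i,
\]
and let
\[
B=N_{r+1},\qquad u=1+\log B,\qquad m=u\rho,\qquad \ell=m+r\rho,\qquad
\nu=4rB2^\ell .
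\]
Note that $d_i\le m$, $B\le2^m$ and $\sum_i b_i\le2B$. Call $n$ \emph{admissible} if
$\log n\ge\nu$. There is an absolute constant $a_0$ such that (see Appendix)
\begin{equation}\label{eq:adm}
\log^*n\ \ge\ 2r+\log^*c+a_0\quad\Longrightarrow\quad n\text{ is admissible}.
\end{equation}
In the rest of this section $n$ is admissible.

\subsection{The Function}

A \emph{puzzle} is a string $\pi$ that has at most one \emph{secret}
$(y,z)\in\F^\rho\times\F^m$. A set of puzzles is \emph{$T$-easy} if there are two
deterministic programs that behave as follows on its members.
\begin{itemize}
\item $\Find(\pi,y)$ takes $O(T)$ time. It returns $z$ if $\pi$ has a secret of the
form $(y,z)$, and $\bot$ otherwise.
\item $\Chk(\pi,y,z)$ takes $O(T/B)$ time and decides whether $(y,z)$ is the secret
of $\pi$.
\end{itemize}
A \emph{chain} consists of puzzles $\pi_1,\dots,\pi_r$ and a vector
$\sigma_1\in\F^\rho$. We write $(y_i,z_i)$ for the secret of $\pi_i$, if there is
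one, and $j_i$ for the number formed by the first $d_i$ bits of $z_i$.

Take a tree with $N_i$ nodes on level $i$, for $1\le i\le r+1$. A node on level
$i\le r$ has children $0,\dots,b_i-1$. Let $q_i$ be the largest multiple of $2^\ell$
not exceeding $n/(4rN_{i+1})$. Since $n\ge\nu$,
\begin{equation}\label{eq:q}
q_i\ge n/(8rN_ib_i).
\end{equation}
A node $v$ on level $i\le r$ owns a set $X_v$ of $2q_ib_i$ variables. They form $q_i$
\emph{plain} rows and $q_i$ \emph{labelled} rows, each of length $b_i$. A leaf owns
$r$ variables, indexed by $\F^\rho$. This uses at most $n/2+rB\le n$ variables, and
the rest are dummies.

The variables of the $p$th labelled row carry a label $\lambda_p\in\F^\ell$, where
every vector occurs equally often among $\lambda_1,\dots,\lambda_{q_i}$. Plain
variables carry the label $0$. For $S\subseteq X_v$, let $h(S)$ be the sum of the
labels in $S$. We read a vector of $\F^\ell$ as $(z,w_2,\dots,w_{r+1})$ with
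$z\in\F^m$ and $w_t\in\F^\rho$.

Given a chain, define a Boolean function $\varphi(S)$ of a set $S$ of variables:
\begin{enumerate}
\item Let $v$ be the root, and set $\sigma_2,\dots,\sigma_{r+1}:=0$.
\item For $i:=1,\dots,r$
\begin{enumerate}
\item If $\pi_i$ has no secret or $\sigma_i\ne y_i$, return $1$ if the first variable
of $X_v$ is in $S$, and $0$ otherwise.
\item Let $R_i=(2j_i+1)q_i$. If $|S\cap X_v|<R_i$, return $0$. If $|S\cap X_v|>R_i$,
return $1$.
\item Let $(z,w_2,\dots,w_{r+1})=h(S\cap X_v)$. If $z\ne z_i$, return $1$.
\item Add $w_t$ to $\sigma_t$ for all $t>i$, and replace $v$ by its child $j_i$.
\end{enumerate}
\item Return $1$ if variable $\sigma_{r+1}$ of the leaf $v$ is in $S$, and $0$
otherwise.
\end{enumerate}
The min-max function of the chain is
$f(x)=\min_{S:\varphi(S)=1}\max_{t\in S}x_t$.

\begin{lemma}\label{lem:ord}
The function $\varphi$ is monotone and non-constant. If the puzzles come from a
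$T$-easy set, then $f$ can be evaluated in $O(n+T)$ time from the chain and the
sorting permutation.
\end{lemma}

\begin{proof}
Clearly $\varphi$ is $0$ on the empty set and $1$ on the full set. Let
$S\subseteq S'$, and suppose that both computations begin an iteration in the same
state. If step (a) applies, they return values in the right order. If
$S\cap X_v=S'\cap X_v$, they act identically in this iteration. In the remaining case
$|S\cap X_v|<|S'\cap X_v|$, so step (b) gives $\varphi(S)=0$ or $\varphi(S')=1$.
Step 3 is also monotone, and hence so is $\varphi$.

It follows that $f(x)\le\theta$ exactly when $\varphi(\{t:x_t\le\theta\})=1$. This
gives a recursive rule for the value at $v$. If step (a) applies, the value is the
first variable of $X_v$. Otherwise let $S$ consist of the $R_i$ smallest variables of
$X_v$, let $x^-$ be the largest of them, and let $x^+$ be the next variable of $X_v$.
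If $h(S)$ does not begin with $z_i$, the value is $x^-$. If it does, the value is the
median of $x^-$, $x^+$, and the value at child $j_i$ in the updated state.

To apply the rule, first split the sorting permutation among the sets $X_v$. At a
visited node, compute for every $j<b_i$ the $z$-part of $h$ on the $(2j+1)q_i$
smallest variables. If this $z$ begins with the $d_i$ bits of $j$, call
$\Chk(\pi_i,\sigma_i,z)$. A call accepts exactly when $j=j_i$ and the rule tells us
to descend, and then we do so. If no call accepts, one call of
$\Find(\pi_i,\sigma_i)$ determines the value at $v$, and the descent ends. In total
there are at most $2B$ checks, at most one search, and $O(n)$ other steps.\qed
\end{proof}

\subsection{Hiding Vectors in an Order}

A \emph{box} of level $i\le r$ is a pair $(i,j)$ with $0\le j<b_i$. A \emph{filling}
puts a vector $W_{i,j}\in\F^\ell$ in every box. From a filling we generate a random
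order of the variables, making all choices independently.
\begin{enumerate}
\item Each node $v$ on level $i\le r$ has \emph{cells} $(v,0),\dots,(v,b_i-1)$. Send
each row of $X_v$ to these cells by a uniformly random bijection. We call this the
\emph{placement}. In each cell, the variables from the $p$th plain row and the $p$th
labelled row form \emph{pair} $p$.
\item For each cell $(v,j)$, choose bits $\beta_1,\dots,\beta_{q_i}$ uniformly
subject to $\sum_p\beta_p\lambda_p=W_{i,j}$. If $\beta_p=1$, the labelled variable of
pair $p$ goes to the \emph{lower half} of the cell and the plain one to the
\emph{upper half}. If $\beta_p=0$, they go the other way.
\item Order the variables in the subtree of $v$ by listing, for $j=0,1,\dots$, the
lower half of cell $(v,j)$, the subtree of child $j$, and the upper half of cell
$(v,j)$. Within a half or a leaf, order by index. Dummies come last.
\end{enumerate}
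The labels in a whole cell sum to zero. Therefore the $(2j+1)q_i$ smallest variables
of $X_v$ have $h$-value $W_{i,j}$. The subtree of child $j$ lies between them and the
rest of $X_v$.

Let $\mathcal A$ be a randomized program of cost $\Theta\ge n$ that evaluates $f$,
with at most $cn$ comparisons, for every chain of puzzles from some set. Its
structure $A$ is a fixed string with slots for $\pi_1,\dots,\pi_r$ and $\sigma_1$. We
next replace its comparisons by a different operation: \emph{opening} a box, which
returns the contents in one step.

\begin{lemma}\label{lem:sim}
There is a program $\mathcal S$ of cost $O(\Theta)$, with random data drawn in
advance, that reads $A$ and opens boxes but has no comparables. For every such chain
and every filling, its output is distributed as that of $\mathcal A$ on the random
order. With probability at least $3/4$, it opens at most $b_i/r$ distinct boxes of
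level $i$ for every $i$.
\end{lemma}

\begin{proof}
The data of $\mathcal S$ are the coins of $\mathcal A$, a random placement, and
independent unbiased bits $\beta_p$ for every cell. Call a comparison \emph{close} in
cell $(v,j)$ if one of its variables lies in that cell, and the other lies in the
same cell or in the subtree of child $j$ of $v$. A comparison that is close in no
cell is decided by the placement. A close one needs, in addition, the bits of the one
or two pairs of the cell that it involves. Each cell together with its subtree
occupies a fixed interval of ranks, so the case and the answer are found in constant
time.

The program runs $\mathcal A$ and uses the stored bits of a cell $(v,j)$ until a
$(q_i/2)$th distinct bit of that cell is requested. Before answering this request, it
opens box $(i,j)$ and computes $\Delta=W_{i,j}+\sum_p\beta_p\lambda_p$. More than
half of the bits are still unused, so their labels form a set $\Lambda$ with
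$|\Lambda|>2^{\ell-1}$. Thus $\Lambda$ meets $\Lambda+\Delta$. If $\Delta\ne0$, the
program flips the first two unused bits, in a fixed ordering of pairs of bits, whose
labels sum to $\Delta$. This takes $O(q_i)$ time per cell and $O(n)$ time in total.

The simulation is exact. In the true distribution, any set of fewer than $q_i/2$ bits
of a cell is uniform, because the remaining labels span $\F^\ell$. Given the used
bits and $\Delta$, the correction translates a uniform element of one coset to the
required coset. So it produces a uniform completion satisfying the constraint.

Call a variable of level $i$ \emph{exposed} if it takes part in a comparison that is
close in its own cell. By Lemma~\ref{lem:exp} in the Appendix, fewer than $12cn/d_i$
variables of level $i$ are exposed, except with probability $2^{-n}$. Each opened box
of level $i$ accounts for at least $q_i/2$ of them, and different boxes account for
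different variables. By (\ref{eq:q}), the number of opened boxes is then at most
\[
\frac{24cn}{d_iq_i}\le\frac{192crN_ib_i}{d_i}=\frac{b_i}{r}.
\]
Finally, $r2^{-n}\le1/4$.\qed
\end{proof}

\subsection{Rewinding}

The next lemma shrinks the search space of a single puzzle by a factor $r$, in
essentially the time of one run of $\mathcal A$.

\begin{lemma}\label{lem:list}
Let $D$ be a distribution on puzzles that have secrets, and let $\mathcal A$ be as
above for the support of $D$. There are $d\in\{d_2,\dots,d_r\}$ and a deterministic
program $\mathcal E$, of running time $O(\Theta)$ and length $O(\Theta+|A|)$, with
the following property. Given a puzzle, $\mathcal E$ lists at most $2^d$ distinct
strings of length $\rho+d$. If the puzzle is drawn from $D$ and has secret $(y,z)$,
then the list contains a prefix of $yz$ with probability at least $1/8$.
\end{lemma}

\begin{proof}
Consider the following experiment. Draw $\pi_1,\dots,\pi_r$ independently from $D$,
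and set $\sigma_1=y_1$. Draw \emph{shares} $w^{(i)}_t\in\F^\rho$, for
$1\le i<t\le r+1$, uniformly subject to
\[
\sum_{i<t}w^{(i)}_t=y_t\qquad(2\le t\le r),
\]
and put $w_t^{(i)}=0$ for $t\le i$. Call $(i,j_i)$ the \emph{true} box of level $i$,
and fill it with $(z_i,w^{(i)}_2,\dots,w^{(i)}_{r+1})$. Fill all other boxes with
zero. Run $\mathcal S$, and let $\Theta'=O(\Theta)$ bound its running time.

For every order generated from this filling, the rule in the proof of
Lemma~\ref{lem:ord} descends to the leaf $(j_1,\dots,j_r)$. The value of $f$ is the
variable of that leaf with index $\sum_i w^{(i)}_{r+1}$. If some true box is never
opened, this index is uniform given all that $\mathcal S$ has seen, and $\mathcal S$
is right with probability at most $1/r\le1/4$. Since $\mathcal S$ is right with
probability at least $2/3$, it opens all true boxes with probability at least $1/2$.
Call a run \emph{good} if it does so and also obeys the bounds of
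Lemma~\ref{lem:sim}. A run is good with probability at least $1/4$.

In a good run, let $\tau_i$ be the first step by which the true boxes of levels
$1,\dots,i$ have all been opened. Then $\tau_1\le\dots\le\tau_r\le\Theta'$, so fewer
than $r/4\le(r-1)/2$ of the differences $\tau_i-\tau_{i-1}$ exceed $4\Theta'/r$.
Hence there is a fixed $i\ge2$ such that
\begin{equation}\label{eq:gap}
\Pr[\text{the run is good and }\tau_i-\tau_{i-1}\le4\Theta'/r]\ \ge\ 1/8 .
\end{equation}

Let $d=d_i$. The program $\mathcal E$ uses its input as $\pi_i$. It stores the other
puzzles with their secrets, the data of $\mathcal S$, and the shares, all drawn as in
the experiment with one exception: the shares $w_i^{(1)},\dots,w_i^{(i-1)}$ are
independent and uniform. Nothing it stores depends on $\pi_i$. It proceeds as
follows, always answering boxes of level $i$ with zero.
\begin{enumerate}
\item Run $\mathcal S$ until it is about to open the last unopened true box among the
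levels $1,\dots,i-1$, or until it halts or has used $\Theta'$ steps.
\item For each $y\in\F^\rho$
\begin{enumerate}
\item If step 1 stopped at such a box, change its share $w_i$ so that
$\sum_{i'<i}w_i^{(i')}=y$. Open it, and run $\mathcal S$ for up to
$\lceil4\Theta'/r\rceil$ further steps.
\item For each $j$ among the first $b_i/r$ distinct boxes of level $i$ opened since
the start of the run, output the string $yj$.
\item Undo step (a).
\end{enumerate}
\end{enumerate}
This takes $O(\Theta)$ time and lists at most $b_i=2^d$ strings.

Consider the branch $y=y_i$. In the experiment, any $i-2$ of the shares
$w_i^{(1)},\dots,w_i^{(i-1)}$ are uniform and independent of the puzzles, the data,
and the shares with other subscripts. The remaining share is determined by their sum
and $y_i$. Which box is opened next depends only on what has been seen, so it is
equivalent to draw these shares as their boxes are opened and to adjust the last one.
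This is what $\mathcal E$ does. Its answers on level $i$ are also right until the
true box of that level is opened. Up to that moment, therefore, this branch is
distributed as the experiment. By (\ref{eq:gap}), it outputs $y_ij_i$ with
probability at least $1/8$. Fix the stored data by averaging.\qed
\end{proof}

\section{Applications to Lower Bounds}\label{sec:app}

\subsection{Searching Tables}

To prove Theorem~\ref{thm:table}, we need puzzles that are provably hard and that
have at most one secret without any promise. We use the pointer technique of
G\"o\"os, Pitassi and Watson \cite{GPW}.

Let $M$ be the power of two with $\xi\le M<2\xi$. A \emph{table} has $K=r2^m$
\emph{groups}, indexed by the pairs $(y,z)$, with $G=M/2^m$ entries each. An entry
occupies $K+1$ words. It is read as a \emph{blank}, a \emph{veto}, or a \emph{claim},
and a claim holds a pointer to one entry in every other group. A group is
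\emph{certified} if it contains a claim but no veto, and all pointers of its first
claim lead to vetoes. At most one group is certified, and its index is the secret.

A group can be tested in $O(G+K)$ time. This implements $\Chk$, and $\Find$ tests
$2^m$ groups. As $K$, $B$ and $2^m$ are at most $\nu\le\log n$, the set of all tables
is $\xi$-easy.

A structure of our problem consists of $\xi$, parameters $r$ and $c$ for which $n$ is
admissible, and a chain of arbitrary tables. The task is to evaluate $f$. The
structure has $O(r^2MK)=O(\xi\nu)=O(\xi\log n)$ words, and by Lemma~\ref{lem:ord} the
ordered version takes $O(\xi)$ time.

Let $D$ be the following distribution. Choose a uniformly random entry in every
group, and a uniformly random secret group. The chosen entry of the secret group is a
claim pointing to the other chosen entries, which are vetoes. All remaining entries
are blank.

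\begin{lemma}\label{lem:table}
A deterministic program that reads at most $Q$ entries of a table drawn from $D$
reads the claim with probability at most $2Q/(rM)$.
\end{lemma}

\begin{proof}
Run the program instead on the table in which all chosen entries are vetoes, stopping
after $Q$ reads. The two runs agree until the chosen entry of the secret group is
read, and the new run is independent of which group is secret. So the probability in
question is the expected number of vetoes read, divided by $K$.

Fix the chosen entries outside one group. Suppose that the program would read $t$
distinct entries of this group if the group were blank. It then meets the veto with
probability $t/G$. It reads the $j$th of these entries with probability at least
$1-(j-1)/G$, and hence at least $t/2$ entries of the group on average. Summing over
the groups, the expected number of vetoes read is at most $2Q/G$. Finally,
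$KG=rM$.\qed
\end{proof}

\noindent\emph{Proof of Theorem~\ref{thm:table}.}
For (a), let $r$ be the largest power of two satisfying the inequality in
(\ref{eq:adm}). Then $r=\Omega(\log^*n-\log^*c)$. Let $\Theta$ be the larger of $\xi$
and the cost of the algorithm. The list from Lemma~\ref{lem:list} covers at most a
$1/r$ fraction of the groups, that is, at most $M$ entries. Running $\mathcal E$ and
then reading these entries finds the claim with probability at least $1/8$. By
Lemma~\ref{lem:table}, $O(\Theta)+M\ge rM/16$. For large $r$, the cost is therefore
$\Omega(r\xi)$.

For (b), we may assume that the cost is at most $\xi L$. Then there are at most $cn$
comparisons, with $c=\lceil\xi L/n\rceil$. If $\xi\ge n^2$ then $L=O(1)$, so we have
$\xi<n^2$ and $\log^*n\ge\log^*\xi-O(1)$. Also
$\log^*c\le\log^*(\xi/n)+\log^*L+O(1)$. Hence
$\log^*n-\log^*c\ge L-\log^*L-O(1)\ge L/2$, and (a) applies.\qed

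\subsection{Circuit Satisfiability}

We now take the puzzles to be circuits. Lemma~\ref{lem:list} removes $\log r$ inputs
from a circuit. The faster solver that results can itself be placed in a structure of
$\Gen$, so the saving compounds.

\begin{lemma}\label{lem:sat}
There are absolute integer constants $a_1,a_2\ge2$ with the following property. Let
$s\ge k$ be admissible and sufficiently large, and let $\gamma\ge1$ be an integer
with $\mu:=a_2\gamma\le r$. Suppose that for every integer $T$ with $s\le T\le4^s$
there is an admissible $n\le T$ such that $\Gen(n,a_1T)$ has a randomized program of
cost $\gamma T$ with at most $cn$ comparisons. Then $\mathrm{SAT}(k,s)$ has a
deterministic program of cost $2^{k\log\mu/\log r}s^{O(1)}$.
\end{lemma}

\begin{proof}
We use the isolation theorem of Valiant and Vazirani \cite{VV} in this form: there is
a distribution on systems of $O(k)$ affine equations over $\F^k$ such that, for every
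non-empty $Y\subseteq\F^k$, exactly one element of $Y$ satisfies the system with
probability $\Omega(1/k)$.

Let $H=\lceil k/\rho\rceil$. Let $s_H=O(s^2)$ bound the size of a circuit after
adding such a system and padding to $H\rho$ inputs, with the new inputs forced to
zero. For $0\le t\le H$ and a suitable absolute constant $a$, put
\[
s_t=s_H+(H-t)a\nu=O(s^2),\qquad T_t=s^4\mu^t .
\]
Then $s\le T_t\le s^4r2^k\le4^s$. We prove the following by induction on $t$.
\begin{quote}
$(*)$ For every distribution on circuits with $t\rho$ inputs, at most $s_t$ gates and
exactly one satisfying assignment, some deterministic program of cost at most $T_t$
finds the assignment with probability at least $1/2$.
\end{quote}
For $t\le u$ there are at most $2^m\le s$ assignments, and exhaustive search takes
$O(s^3)$ time. So let $u\le t<H$, assume $(*)$ up to $t$, and let $D$ be a
distribution for $t+1$. Write the satisfying assignment of a circuit $C$ as $yzz'$,
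where $|y|=\rho$ and $|z|=m=u\rho$, and declare $(y,z)$ to be its secret. Let $C|_y$
denote $C$ with its first inputs fixed to $y$.

Apply $(*)$ for $t$ to the distribution of $C|_y$, obtaining a program $\Pi$, and
condition $D$ on its success. Then apply $(*)$ for $t-u$ to the resulting
distribution of $C|_{yz}$, obtaining $\Pi'$, and condition on its success too. This
gives a distribution $D'$ whose support has probability at least $1/4$ under $D$.

This support is $T_t$-easy. To compute $\Find(C,\tilde y)$, run $\Pi$ on
$C|_{\tilde y}$ for at most $T_t$ steps, and test whether $\tilde y$ followed by the
output satisfies $C$. By uniqueness and the success of $\Pi$, this happens exactly
when $\tilde y=y$. The program $\Chk$ uses $\Pi'$ in the same way and takes time
$O(T_{t-u})=O(T_t/B)$, since $\mu^u\ge2^u\ge B$. Each call is undone afterwards.

Take the $n$ that the hypothesis gives for $T=T_t$. For any chain from the support of
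$D'$, the algorithm of Lemma~\ref{lem:ord}, together with $\Pi$, $\Pi'$ and the
chain, is a program of cost $O(T_t)$. Choose $a_1$ so that this cost is at most
$a_1T_t$. The program is then a structure of $\Gen(n,a_1T_t)$ that satisfies the
promise, and it is a fixed string apart from the slots holding the chain. So
Lemma~\ref{lem:list} applies to $D'$ and yields a program $\mathcal E$ of cost
$O(\gamma T_t)$.

From $C$ and the list of $\mathcal E$, build a circuit $\widehat C$ with $t\rho$
inputs. Its first $d$ inputs select a string from the list, and it rejects if there
is no such string. The selected string is fed to the first $\rho+d$ inputs of $C$,
and the other $t\rho-d$ inputs are passed on unchanged. The selection needs
$O(2^d(\rho+d))\le a\nu$ gates, so $\widehat C$ has at most $s_t$ gates. If the list
contains a prefix of $yz$, then $\widehat C$ has exactly one satisfying assignment,
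and this gives the assignment of $C$. Condition on that event, and apply $(*)$ for
$t$ to the distribution of $\widehat C$.

Altogether we have a program of cost $O(\gamma T_t)$ that succeeds on $D$ with
probability at least $\frac14\cdot\frac18\cdot\frac12=\frac1{64}$. Repeat the
construction with $D$ conditioned on the failure of all previous programs, until
there are $64$ programs or no failures remain. Running them all, with clocks, and
testing their outputs succeeds with probability at least $1-(63/64)^{64}>1/2$. For a
suitable $a_2$, the cost is at most $a_2\gamma T_t=T_{t+1}$. This proves $(*)$.

Now take any distribution on satisfiable instances of $\mathrm{SAT}(k,s)$. Fix a
system of equations by averaging, and apply $(*)$ for $H$ to the circuits that it
isolates. This gives a program of cost $O(T_H)$ that finds a satisfying assignment
with probability $\Omega(1/k)$. As in Adleman's argument \cite{Adl}, apply this
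repeatedly to the uniform distribution on the satisfiable circuits not yet solved.
There are $2^{O(s\log s)}$ circuits, so $O(ks\log s)$ programs solve them all. Run
these programs, and accept if one of them finds a satisfying assignment. The cost is
$s^{O(1)}\mu^H$, and $\mu^H\le r\,2^{k\log\mu/\log r}$ with $r\le s$.\qed
\end{proof}

In the remaining proofs we may replace $g$ by the larger of $1$ and its running
maximum, and we may assume that $s$ is large. Note that $\log^*T=\log^*s+O(1)$ for
$s\le T\le4^s$.

\medskip
\noindent\emph{Proof of Theorem~\ref{thm:seth}.}
In both cases we find a constant $r$ for which Lemma~\ref{lem:sat} applies with
$\mu\le r/2$. The resulting cost $2^{(1-1/\log r)k}s^{O(1)}$ contradicts the
hypothesis.

For (a), let the algorithm make at most $cn$ comparisons. Given $r$, choose $n$ with
$\log^*n=2r+\log^*c+a_0$, and use this $n$ for every $T$. Then
$\gamma=O(g(n))=o(r)$ as $r\to\infty$. Fix $r$ so large that $a_2\gamma\le r/2$.
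Every $s\ge n$ is admissible.

For (b), given $r$ and a large $s$, choose an integer $Q$ with
$\log^*Q=\log^*s-3r$, and let $n=\lfloor T/Q\rfloor$. Then $L(a_1T,n)\le3r+O(1)$. So
we can take $\gamma=O(g(3r+O(1)))=o(r)$, independently of $s$. Fix $r\ge a_0+2$ with
$a_2\gamma\le r/2$. The number of comparisons is at most $\gamma T\le cn$, where
$c=2\gamma Q$. For large $s$ we have $Q\le\log s$, $\log^*n\ge\log^*s-1$ and
$\log^*c\le\log^*s-3r+1$. By (\ref{eq:adm}), both $n$ and $s$ are admissible.\qed

\medskip
\noindent\emph{Proof of Theorem~\ref{thm:linear}.}
Let $n=T$, and let $r$ be a power of two between $\frac18\log^*s$ and
$\frac14\log^*s$. We can take $c=\gamma=O(g(4^s))=o(\log^*s)$. For large $s$ we have
$\mu\le r/2$, and (\ref{eq:adm}) shows that $s$ and all $n\ge s$ are admissible. So
Lemma~\ref{lem:sat} applies. In case (a), $\log\mu/\log r\le\alpha+o(1)$. In case
(b), $\log\mu/\log r\le1-1/\log r\le1-1/\log\log^*s$.\qed

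\medskip
We do not know whether the promise in Theorems~\ref{thm:seth} and~\ref{thm:linear}
can be removed, or whether their proofs can be made to give uniform satisfiability
algorithms.

\section*{Appendix: A Recurrence and a Count}

\subsection*{Admissible Sizes}

Let $x_i=384cr^2N_i=2d_i$, where the first expression also defines $x_{r+1}$. Since
$x\le2^{x/2}$ for $x\ge4$,
\[
x_{i+1}=x_i2^{x_i/2}\le2^{x_i}.
\]
Moreover,
\[
\log\nu=2+\rho+\log B+\rho(1+\log B)+r\rho\le384cr^2B=x_{r+1}.
\]
Hence $\log^*(2^\nu)\le r+2+\log^*(384cr^2)\le2r+\log^*c+O(1)$, which gives
(\ref{eq:adm}).

\subsection*{Exposed Variables}

\begin{lemma}\label{lem:exp}
Fix a chain, a filling and a level $i\le r$. When $\mathcal A$ runs on the random
order, the probability that at least $12cn/d_i$ variables of level $i$ are exposed is
at most $2^{-n}$.
\end{lemma}

\begin{proof}
Write $d=d_i$ and $b=b_i$. Fix the coins of $\mathcal A$ and all bits $\beta_p$.
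These are independent of the placement. The \emph{transcript} of a run records, for
each comparison, its outcome and whether it is close in a cell of level $i$. There
are at most $4^{cn}$ transcripts, and each determines the compared pairs and the
exposed variables.

Fix a transcript with $t$ exposed variables. Each of its close comparisons imposes a
constraint on the placement. Either two variables of $X_v$ share a cell, or a
variable of $X_v$ is compared with one in the subtree of a child $j$, and so must lie
in cell $(v,j)$. Join two exposed variables when there is a constraint of the first
kind between them. Every component either has its cell prescribed or contains at
least two variables. Thus at most $b^{t/2}$ assignments of cells to the exposed
variables satisfy the constraints.

A uniform bijection sends $t'$ given variables of a row to specified cells with
probability at most
\[
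\frac{(b-t')!}{b!}\le(b!)^{-t'/b}\le(3/b)^{t'} .
\]
The rows are independent, so the transcript occurs with probability at most
$b^{t/2}(3/b)^t\le2^{-dt/4}$, using $b^{1/4}\ge3$. For $t\ge12cn/d$ this is at most
$2^{-3cn}$. Summing over the transcripts gives $4^{cn}2^{-3cn}\le2^{-n}$.\qed
\end{proof}

\end{document}
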